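# RANDOM PRINCIPAL PIVOTING MIXES RAPIDLY ON ROW SUFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For every row or column sufficient matrix of order $n$, random principal pivots of order one and two reach a nearly uniform complementary basis in $O(n^4)$ steps. For sufficient matrices, the bases may also be weighted by the $p$-th powers of their determinants, $0\le p\le 2$; the relaxation time is then polynomial in $n$ and the optimally scaled handicap.

## 1. Background

Cottle [5] showed that the principal pivoting method processes nondegenerate linear complementarity problems (LCPs) with row sufficient matrices. The method moves among the complementary bases of the system

$$w=q+Mz \tag{1}$$

by principal pivots of order one or two. Row sufficiency guarantees that such a pivot is available whenever one is needed. This is a local fact, and one may ask what it implies about the whole graph on which the method moves. Can a large family of bases be joined to the rest by only a few pivots?

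Two special cases are understood. If $M$ is a **P**-matrix, every complementary set is a basis and the graph contains the $n$-cube. If $M$ is the skew-symmetric matrix of a linear program, the graph is the basis exchange graph of a matroid. The expansion of such graphs, conjectured by Mihail and Vazirani, was proved by Anari, Liu, Oveis Gharan and Vinzant [2]. In general the complementary bases have different cardinalities and do not form a matroid, even when $M$ is positive semi-definite (**PSD**, not necessarily symmetric).

We prove the following about the walk that performs random principal pivots of order one and two.

(a) If $M$ is row or column sufficient, the walk with uniform stationary distribution has spectral gap at least $1/(4n^3)$. No condition number enters.

(b) Let $M$ be sufficient, with optimally scaled handicap $\kappa^*$. Give the basis $\alpha$ the weight $(\det M_{\alpha\alpha})^p\prod_{i\in\alpha}\lambda_i$, where $0\le p\le2$ and $\lambda>0$ is arbitrary. Then the gap is $\Omega\big(n^{-4}(1+\kappa^*)^{-2p}\big)$. For $p>0$, some power of $\kappa^*$ is unavoidable.

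(c) Statement (a), and statement (b) with $p=0$, also hold for symmetric and skew-symmetric matrices over any field. They therefore cover the representable delta-matroids of Bouchet [3].

The handicap is the parameter that governs interior point methods for the LCP [9], [6], [11]. By (b), it also controls random pivoting.

For matroids, the bounds in [2] are sharper than ours. That paper also treats powers $p\le1$ of the principal minors of a given order of a symmetric **PSD**-matrix. Alimohammadi, Anari, Shiragur and Vuong [1] analyze exchange walks for nonsymmetric **PSD**-matrices and $p=1$. Some restriction on $p$ is to be expected, since for large $p$ it is NP-hard to approximate the total weight [12].

The closest work in method is the approximation scheme for counting common bases of two matroids in [13], which we cite from memory. As we recall it, the recursive flow of Section 4 is due to that work, and we claim no credit for it. Its quadratic inequality comes from the theory of Lorentzian polynomials [4], [2]; we give a direct induction instead. The use of states with one defect goes back to Jerrum and Sinclair [7]. The chain of [13] passes through such auxiliary states, with weights that must be estimated. What we add is that sufficiency controls these states and allows them to be eliminated, so that principal pivots alone mix rapidly.

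Section 2 gives definitions and an example. Section 3 contains the consequences of sufficiency that we need. Section 4 proves a transport inequality, and Section 5 states and analyzes the walk.

## 2. Definitions and an example

Throughout, $n\ge2$ and $x*y$ is the Hadamard product. For sets we write $+$ for disjoint union and $-$ for removal. We use the convention that $|x|^0=1$ for $x\ne0$ and $|0|^0=0$.

**Definition.** A matrix $M\in R^{n\times n}$ is *row sufficient* if $x*(M^{\mathrm T}x)\le0$ implies $x*(M^{\mathrm T}x)=0$. It is *column sufficient* if $M^{\mathrm T}$ is row sufficient, and *sufficient* if it is both.

Such matrices have nonnegative principal minors. The *handicap* $\kappa(M)$ is the least $\kappa\ge0$ such that, for every $x$,

$$(1+4\kappa)\sum_i\max\{0,\,x_i(Mx)_i\}\ \ge\ \sum_i\max\{0,\,-x_i(Mx)_i\}. \tag{2}$$

It is finite exactly when $M$ is sufficient [15]. Following [6], $\kappa^*(M)$ is the infimum of $\kappa(DM)$ over positive diagonal matrices $D$.

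Label the columns of $[\,I,\,-M\,]$ by $w_1,\dots,w_n,z_1,\dots,z_n$, and put $P_i=\{w_i,z_i\}$. We identify a set of labels with the corresponding set of columns. An index set $\alpha$ determines the *complementary set*

$$B(\alpha)=\{z_i:i\in\alpha\}+\{w_i:i\notin\alpha\}.$$

We have $|\det B(\alpha)|=|\det M_{\alpha\alpha}|$, the empty minor being 1. When this number is nonzero, both $\alpha$ and $B(\alpha)$ are called a *complementary basis*.

**Definition.** An *almost complementary set of type $(k,j)$*, where $k\ne j$, contains both labels of $P_k$, neither label of $P_j$, and one label of every other pair. Its *square* consists of the four complementary sets that agree with it outside $P_k+P_j$.

For a complementary basis $\alpha$, let $M^\alpha$ be the corresponding principal pivotal transform. We use three standard facts.

1. $\det M^\alpha_{\gamma\gamma}=\det M_{\beta\beta}/\det M_{\alpha\alpha}$, where $\beta=\alpha\triangle\gamma$.
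2. By Cramer's rule, $|m^\alpha_{jk}|=|\det B|/|\det B(\alpha)|$, where $B$ is the almost complementary set of type $(k,j)$ whose square contains $B(\alpha)$.
3. Principal pivoting preserves the set of vectors $x*(Mx)$. Hence every principal submatrix of $M^\alpha$ has handicap at most $\kappa(M)$.

**Definition.** The vertices of the *pivot graph* of $M$ are the complementary bases. Two of them are joined by an edge of *order* $r\in\{1,2\}$ if $|\alpha\triangle\beta|=r$.

**Example 1.** Consider

$$M=\begin{pmatrix}0&-1&2\\2&0&-2\\-1&1&0\end{pmatrix},\qquad \Pi=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}.$$

The matrix $M$ is sufficient and cannot be positively scaled to a **PSD**-matrix [5]. Its bases are $\emptyset$, the three pairs, and $\{1,2,3\}$. Its pivot graph is $K_5$ less one edge. The matrix $\Pi$ has nonnegative principal minors but is neither row nor column sufficient. Its only bases are $\emptyset$ and $\{1,2,3\}$, so its pivot graph is disconnected. Thus (a) does not extend to the class $\mathbf P_0$.

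## 3. Elementary properties of almost complementary bases

The first proposition is the only use of row sufficiency in the proof of (a).

**Proposition 1.** Let $M$ be row sufficient, or let $M^{\mathrm T}=\pm M$ over an arbitrary field. Let $V$ consist of $P_k$ and one label from every other pair. If $V$ has rank $n$, then it contains a complementary basis.

**Proof.** If $V-P_k$ has rank $n-1$, one label of $P_k$ completes it to a basis. Otherwise it has rank $n-2$, and the two columns in $P_k$ are independent modulo its span. We may then prescribe $x_k$ and $(M^{\mathrm T}x)_k$ arbitrarily for a vector $x$ orthogonal to $V-P_k$. For each $i\ne k$, either $x_i=0$ for all such vectors, or $(M^{\mathrm T}x)_i=0$ for all of them.

Prescribing the values $(1,-1)$ gives $x*(M^{\mathrm T}x)=-e_k$, which contradicts row sufficiency. Prescribing $(1,0)$ for $x$ and $(0,1)$ for $y$ gives $x^{\mathrm T}M^{\mathrm T}y=1$ and $y^{\mathrm T}M^{\mathrm T}x=0$, which contradicts $M^{\mathrm T}=\pm M$. ■

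**Proposition 2.** Under the same hypotheses, the square of an almost complementary basis $B$ of type $(k,j)$ contains at least two complementary bases.

**Proof.** Apply Proposition 1 to $B+w_j$ and to $B+z_j$. The first basis obtained contains $w_j$, and the second contains $z_j$. ■

The next inequality is part of Väliaho's formula for the handicap in order two [16].

**Proposition 3.** If $N=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ has handicap at most $\kappa$, then

$$\max\{|b|,|c|\}\le\sqrt{1+4\kappa}\,\big(\sqrt{ad}+\sqrt{\det N}\big).$$

**Proof.** By symmetry it suffices to bound $b\ne0$. Put $\delta=\det N$, and note that $a,d,\delta\ge0$. For $r>0$ and $x=(1,-(a+r)/b)^{\mathrm T}$, the components of $x*(Nx)$ are $-r$ and $(a+r)(\delta+dr)/b^2$. By (2),

$$b^2\le(1+4\kappa)\,(ad+\delta+a\delta/r+dr).$$

Now take the infimum over $r$. ■

For the rest of this section, let $M$ be sufficient with handicap $\kappa$. Fix $p\in[0,2]$ and $\lambda>0$. For index sets $\alpha$ and sets $B$ of $n$ labels, put

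$$\pi(\alpha)=|\det M_{\alpha\alpha}|^p\prod_{i\in\alpha}\lambda_i,\qquad \omega(B)=|\det B|^p\prod_{z_i\in B}\lambda_i^{1/2}\prod_{w_i\notin B}\lambda_i^{1/2}. \tag{3}$$

Thus $\omega(B(\alpha))=\pi(\alpha)$. Let $K=(4+16\kappa)^{p/2}$.

Given a complementary basis $\alpha$, put $\mu_i=\lambda_i$ for $i\notin\alpha$ and $\mu_i=1/\lambda_i$ for $i\in\alpha$. Define the relative weights

$$\rho_\gamma=\frac{\pi(\alpha\triangle\gamma)}{\pi(\alpha)}=|\det M^\alpha_{\gamma\gamma}|^p\prod_{i\in\gamma}\mu_i .$$

Proposition 3, applied to the principal submatrices of order two of $M^\alpha$, gives

$$|m^\alpha_{jk}|^p\sqrt{\mu_j\mu_k}\ \le\ K\max\Big\{\sqrt{\rho_{\{j\}}\rho_{\{k\}}},\ \sqrt{\rho_{\{j,k\}}}\Big\}\qquad(j\ne k). \tag{4}$$

**Proposition 4.** The square of an almost complementary basis $B$ contains a basis $\beta$ with $\omega(B)\le K\pi(\beta)$.

**Proof.** Let $B$ have type $(k,j)$. By Proposition 2, its square contains a basis $\alpha$. The left side of (4) equals $\omega(B)/\pi(\alpha)$. The right side is at most $K$ times the largest of $1,\rho_{\{j\}},\rho_{\{k\}},\rho_{\{j,k\}}$. ■

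**Proposition 5.** Let $\alpha,\beta$ be complementary bases with $|\alpha\triangle\beta|=3$. They have a common neighbor $\gamma$ in the pivot graph such that $\alpha\triangle\gamma\subset\alpha\triangle\beta$ and

$$\pi(\gamma)\ge\frac{\min\{\pi(\alpha),\pi(\beta)\}}{11K^2}.$$

**Proof.** Assume that $\pi(\alpha)\le\pi(\beta)$ and $\alpha\triangle\beta=\{1,2,3\}$. Each of the six sets strictly between $\alpha$ and $\beta$ differs from both in at most two indices. Let $\sigma$ be the largest of their relative weights. We may assume $\sigma\le1$.

For $j,k\le3$ we have $|m^\alpha_{jk}|^p\sqrt{\mu_j\mu_k}\le K\sqrt\sigma$. This follows from (4) when $j\ne k$, and from $\rho_{\{j\}}\le\sigma$ when $j=k$. A determinant of order three has six terms, so

$$1\le\rho_{\{1,2,3\}}\le6^pK^3\sigma^{3/2}.$$

Since $6^{4/3}<11$, we obtain $\sigma\ge1/(11K^2)$. ■

## 4. A transport inequality

In this section $\omega$ is any nonnegative function on the sets of $n$ labels. For a set $W$ of $n+2$ labels, let $H^W$ be the symmetric matrix indexed by $W$ with zero diagonal and off-diagonal entries $H^W_{st}=\omega(W-s-t)$.

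**Definition.** The function $\omega$ is *regular* if it is positive and every $H^W$ has at most one positive eigenvalue. It is *admissible* if it is a limit of regular functions.

The following examples are known [2], [4].

**Proposition 6.** The function $\omega$ in (3) is admissible for every real matrix $M$ and $0<p\le2$. For $p=0$ it is admissible for every matrix $M$ over any field.

**Proof.** The factors involving $\lambda$ change $H^W$ by a positive diagonal congruence, so we omit them. It suffices to approximate $\omega$ by positive functions for which each $H^W$ is negative semi-definite on a hyperplane.

Let $p>0$. Perturb the $2n$ columns so that any $n$ of them are independent. The kernel of $W$ has a basis $r,r'$ in which $r$ has no zero component. Put $\xi_s=r'_s/r_s$. The maximal minors of a matrix are, up to sign, proportional to the complementary minors of a basis of its kernel. Hence $H^W_{st}$ is a positive constant times

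$$|r_s|^p\,|r_t|^p\,|\xi_s-\xi_t|^p .$$

By Schoenberg's theorem [14], $\sum_{s,t}v_sv_t|\xi_s-\xi_t|^p\le0$ whenever $\sum_sv_s=0$ and $0<p\le2$. This gives the required hyperplane.

For $p=0$, use the functions $\varepsilon^{\,n-\operatorname{rank}B}$ with $\varepsilon\downarrow0$. Let $g_s$ be the restriction of the $s$-th coordinate functional to the kernel of $W$. Then

$$\operatorname{rank}(W-s-t)=\operatorname{rank}W-2+\operatorname{rank}\{g_s,g_t\}.$$

Put $r_s=\varepsilon$ if $g_s=0$, and $r_s=1$ otherwise. Let $G$ have unit diagonal. Off the diagonal, let $G_{st}=1-\varepsilon$ if $g_s,g_t$ are nonzero and parallel, and $G_{st}=0$ otherwise. Then $G$ is positive semi-definite, and $H^W_{st}$ is a positive constant times $r_sr_t(1-G_{st})$. So $H^W$ is negative semi-definite on $r^\perp$. ■

Now fix $k$, and fix a set $R$ containing one label from each of $P_1,\dots,P_{k-1}$. We use the following notation.

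- $Z_0$ and $Z_1$ are the total weights of the complementary sets containing $R+w_k$ and $R+z_k$, respectively, and $Z=Z_0+Z_1$.
- $C$ is the total weight of the almost complementary sets that contain $R$ and have type $(j,k)$ for some $j>k$.
- $\mathcal S$ is the family of sets consisting of $P_k$ and one label from each later pair.

**Theorem 1.** Let $\omega$ be admissible, with $Z_0,Z_1>0$. Let $f$ be a real function on the sets of $n$ labels. Let $f_0,f_1$ be its $\omega$-weighted means over the families counted by $Z_0,Z_1$. Then, for arbitrary real numbers $m_S$,

$$\frac{Z_0Z_1}{Z}(f_1-f_0)^2\le\Big(1+\frac{2C}Z\Big)\sum_{S\in\mathcal S}\sum_{s\in S}\omega(R+S-s)\big(f(R+S-s)-m_S\big)^2. \tag{5}$$

**Proof.** By continuity we may assume that $\omega$ is regular. For a set $U$ of indices and a set $A$ of labels, write

$$Z_U(A)=\sum_T\omega(R+A+T),\qquad F_U(A)=\sum_T\omega(R+A+T)\,f(R+A+T),$$

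where $T$ runs over the choices of one label from each $P_i$ with $i\in U$.

*Nodes and splitting.* A *node* is a triple $(S,U,u)$. Here $U\subseteq\{k+1,\dots,n\}$, the set $S$ consists of $P_k$ and one label from each later pair whose index is not in $U$, and the real vector $u=(u_s)_{s\in S}$ satisfies

$$\sum_{s\in S}u_sZ_U(S-s)=0. \tag{6}$$

To a node we attach the numbers

$$D=\sum_{s\in S}u_sF_U(S-s),\qquad J=\sum_{s\in S}u_s^2Z_U(S-s).$$

For each $j\in U$ we also attach

$$h_j=Z_{U-j}(S),\qquad t_j=\sum_{s\in S}u_sZ_{U-j}(S-s+w_j),$$

$$Q_j=-\sum_{s\ne s'}u_su_{s'}Z_{U-j}(S-s-s'+P_j),$$

the last sum being over ordered pairs in $S$. By (6), replacing $w_j$ by $z_j$ in the formula for $t_j$ gives $-t_j$.

To *split* the node at $l\in U$ is to replace it by two children, with label sets $S+w_l$ and $S+z_l$ and with index set $U-l$. Both children keep the old components of $u$. The new component is

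$$u_{w_l}=-t_l/h_l\quad\text{in the first child},\qquad u_{z_l}=t_l/h_l\quad\text{in the second}.$$

Each child satisfies (6).

We claim that $D$, and $h_j,t_j,Q_j$ for $j\ne l$, equal the sums of their values at the two children. The terms that do not involve a new component of $u$ add up correctly, because the children divide the choices of a label from $P_l$ between them. In a term that does involve a new component, the new label has been removed. Its coefficient is therefore the same in both children, and the two terms cancel. This proves the claim. The same reasoning shows that the values of $J$ at the children add up to

$$J+2t_l^2/h_l. \tag{7}$$

*The cost of a split.* At every node and for every $j\in U$,

$$2t_j^2/h_j\le Q_j. \tag{8}$$

We prove this by induction on $|U|$. Suppose first that $U=\{j\}$. Let $H=H^W$ for $W=R+S+P_j$, and extend $u$ by zeros. Let $a$ and $b$ be the unit vectors of the labels $w_j$ and $z_j$. Then

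$$a^{\mathrm T}Hb=h_j,\qquad u^{\mathrm T}Hb=t_j,\qquad u^{\mathrm T}Ha=-t_j,\qquad u^{\mathrm T}Hu=-Q_j .$$

The vector $v=u+(t_j/h_j)(b-a)$ satisfies $v^{\mathrm T}H(a+b)=0$, while $(a+b)^{\mathrm T}H(a+b)=2h_j>0$. Since $H$ has at most one positive eigenvalue,

$$0\ge v^{\mathrm T}Hv=-Q_j+2t_j^2/h_j .$$

If $|U|>1$, split at some $l\ne j$ and mark the children's values by primes. The inductive hypothesis, additivity and the Cauchy–Schwarz inequality give

$$Q_j=Q_j'+Q_j''\ge\frac{2(t_j')^2}{h_j'}+\frac{2(t_j'')^2}{h_j''}\ge\frac{2t_j^2}{h_j}.$$

*Conclusion.* Start from the node with $S=P_k$, $U=\{k+1,\dots,n\}$, $u_{w_k}=1/Z_1$ and $u_{z_k}=-1/Z_0$. There

$$D=f_1-f_0,\qquad J=\frac Z{Z_0Z_1},\qquad\sum_{j>k}Q_j=\frac{2C}{Z_0Z_1}.$$

Split at $k+1$, then split all resulting nodes at $k+2$, and so on. This produces one final node for each $S\in\mathcal S$. By (7), (8) and additivity, the splits at $j$ raise the total of $J$ by at most the initial value of $Q_j$. The final total of $J$ is therefore at most $(Z+2C)/(Z_0Z_1)$.

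The total of $D$ never changes. Using (6) at each final node, with its own vector $u$, we obtain

$$f_1-f_0=\sum_{S\in\mathcal S}\sum_{s\in S}u_s\,\omega(R+S-s)\big(f(R+S-s)-m_S\big).$$

The Cauchy–Schwarz inequality now gives (5). ■

## 5. Random principal pivoting

The walk uses only the current tableau $M^\alpha$ and the relative weights $\rho_\gamma$ defined in Section 3.

**Random Principal Pivoting with Parameters $p$ and $\lambda$**

Step 0. Start at any complementary basis $\alpha$, for instance $\alpha=\emptyset$.

Step 1. With probability $1/4$, let $\gamma$ consist of one uniformly chosen index. With probability $1/4$, let $\gamma$ be a uniformly chosen pair of indices. Otherwise let $\gamma=\emptyset$.

Step 2. With probability $\min\{1,\rho_\gamma\}$, pivot on the block $M^\alpha_{\gamma\gamma}$ and replace $\alpha$ by $\alpha\triangle\gamma$. Return to Step 1.

The *uniform walk* is the case $p=0$, $\lambda_i=1$. It makes the proposed pivot whenever the block is nonsingular.

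The walk is lazy and reversible with respect to $\pi$. For a function $f$ on the complementary bases, with $\pi$-weighted mean $\bar f$, put

$$\mathcal V(f)=\sum_\alpha\pi(\alpha)\big(f(\alpha)-\bar f\big)^2 .$$

The *energy* of an edge $\{\alpha,\beta\}$ is $\min\{\pi(\alpha),\pi(\beta)\}(f(\alpha)-f(\beta))^2$. Let $\mathcal E_r(f)$ be the total energy of the edges of order $r$. The spectral gap is the infimum, over nonconstant $f$, of

$$\frac1{\mathcal V(f)}\left(\frac{\mathcal E_1(f)}{4n}+\frac{\mathcal E_2(f)}{2n(n-1)}\right).$$

Hence the gap is at least $1/(4n^2\Gamma)$ whenever

$$\mathcal V(f)\le\Gamma\,\big(n\,\mathcal E_1(f)+\mathcal E_2(f)\big)\quad\text{for all }f. \tag{9}$$

Revealing the labels of a random basis one pair at a time gives the usual decomposition of variance,

$$\mathcal V(f)=\sum_{k=1}^n\sum_R\frac{Z_0Z_1}Z(f_1-f_0)^2 . \tag{10}$$

The notation is that of Theorem 1, and the terms with $Z_0Z_1=0$ are omitted. It remains to extend $f$ to the almost complementary bases, and to choose the $m_S$, so that the right side of (5) is bounded by energies of edges.

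**Theorem 2.** If $M$ is row sufficient or column sufficient, the uniform walk has spectral gap at least $1/(4n^3)$. From any starting basis, it is within $\varepsilon$ of uniform in total variation after $\lceil4n^3(n+\ln(1/\varepsilon))\rceil$ steps. Moreover, every family $X$ of at most half of the complementary bases is joined to the rest by at least $|X|/(2n^2)$ edges of the pivot graph.

**Proof.** The matrices $M$ and $M^{\mathrm T}$ have the same pivot graph, so we may assume that $M$ is row sufficient. Here $\omega$ is the indicator function of the bases. It is admissible by Proposition 6.

Fix $k$ and $R$. For a fixed $j>k$, distinct almost complementary bases of type $(j,k)$ have disjoint squares. By Proposition 2, each square contains at least two complementary bases. Hence $2C\le(n-k)Z$, and so $1+2C/Z\le n$.

If $R+S$ has rank less than $n$, then $S$ contributes nothing to (5). Otherwise use Proposition 1 to choose a complementary basis $\alpha(R+S)$ contained in $R+S$, and put $m_S=f(\alpha(R+S))$. For an almost complementary basis $B\supseteq R$ of type $(k,j)$ with $j>k$, define

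$$f(B)=f\big(\alpha(B+w_j)\big).$$

The terms of the double sum in (5) are now of three kinds.

(i) If $s\in P_k$, the term vanishes unless $R+S$ contains two complementary bases and $R+S-s$ is the one not chosen. It is then the energy of an edge in direction $\{k\}$.

(ii) If $s=w_j$ with $j>k$, the term vanishes.

(iii) If $s=z_j$ with $j>k$, the term vanishes unless $B=R+S-s$ is a basis. It then compares $\alpha(B+w_j)$ with $\alpha(B+z_j)$. These differ in $j$, possibly in $k$, and nowhere else. The term is the energy of an edge in direction $\{j\}$ or $\{j,k\}$.

For a given $k$, an edge determines the $R$, $S$ and $s$ from which it arises. Thus an edge of order one occurs at most $n$ times in all. An edge of order two occurs at most once, since $k$ must be its smaller index. Substituting (5) into (10) gives (9) with $\Gamma=n$, and the bound on the gap follows.

A lazy reversible chain with gap $g$ and least stationary probability $\pi_{\min}$ is within $\varepsilon$ of stationarity after $g^{-1}\ln(1/(\varepsilon\pi_{\min}))$ steps [10]. Here $\pi_{\min}\ge2^{-n}$. For the last assertion, apply (9) to the indicator function of $X$, for which $\mathcal V(f)\ge|X|/2$. ■

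We turn to general weights.

**Theorem 3.** Let $M$ be sufficient, $0\le p\le2$ and $\lambda>0$. Then Random Principal Pivoting has spectral gap at least

$$\frac1{4224\,n^4\,\big(4+16\kappa^*(M)\big)^{2p}}.$$

**Proof.** Replacing $M$ by $DM$ and $\lambda_i$ by $\lambda_id_{ii}^{-p}$ changes neither $\pi$ nor the walk. It therefore suffices to prove the bound with $\kappa(M)$ in place of $\kappa^*(M)$. Let $\omega$ and $K$ be as in Section 3. By Proposition 6, $\omega$ is admissible.

Fix $k$ and $R$. Proposition 4 and the disjointness of the squares of a given type yield $C\le(n-1)KZ$. Hence $1+2C/Z\le2nK$.

Let each complementary basis *represent* itself. Let each almost complementary basis be represented by the basis supplied by Proposition 4, and extend $f$ by its values at the representatives. For each $S\in\mathcal S$ such that $R+S$ has rank $n$, choose $s^*\in S$ to maximize $\omega(R+S-s^*)$. Put $m_S=f(R+S-s^*)$.

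Consider a nonzero term of the double sum in (5), with $s\in P_j$ and $s^*\in P_l$. Let $\alpha$ and $\beta$ represent $R+S-s$ and $R+S-s^*$. By the choice of $s^*$, the term is at most

$$K\min\{\pi(\alpha),\pi(\beta)\}\,\big(f(\alpha)-f(\beta)\big)^2 .$$

Both representatives agree with $R+S$ outside the pairs $P_k,P_j,P_l$, so $|\alpha\triangle\beta|\le3$. If they are adjacent, the term is at most $K$ times the energy of their edge. Otherwise insert the basis $\gamma$ of Proposition 5 and use $(x+y)^2\le2x^2+2y^2$. In either case, the term is at most $22K^3$ times the total energy of one or two edges. The endpoints of these edges agree with $R+S$ outside $P_k,P_j,P_l$.

We count the terms charged to a given edge, over all $k$ and $R$. Once the ordered triple $(k,j,l)$ is fixed, the edge determines $R+S$ outside $P_j$ and $P_l$. This leaves at most four choices for $(R,S,s)$. The triple must contain every index in which the endpoints differ. There are at most $3n^2$ such triples for an edge of order one, and at most $6n$ for an edge of order two. By (5) and (10),

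$$\mathcal V(f)\le2nK\cdot22K^3\big(12n^2\mathcal E_1(f)+24n\,\mathcal E_2(f)\big).$$

Thus (9) holds with $\Gamma=1056\,n^2K^4$, and $K^4=(4+16\kappa(M))^{2p}$. ■

**Theorem 4.** Let $M$ be symmetric or skew-symmetric over an arbitrary field. Then the conclusions of Theorem 2 hold. For $p=0$ and every real $\lambda>0$, the spectral gap is at least $1/(4224\,n^4)$.

**Proof.** The proof of Theorem 2 used only Propositions 1, 2 and 6, all of which cover this case.

Every principal transform of $M$ satisfies $m^\alpha_{jk}=\pm m^\alpha_{kj}$, as one sees from the block formulas for a principal pivot (compare [5, Theorem 1]). Therefore $m^\alpha_{jk}\ne0$ implies that either $m^\alpha_{jj}m^\alpha_{kk}$ or the principal minor on $\{j,k\}$ is nonzero. This is (4) with $p=0$ and $K=1$. The proofs of Propositions 4 and 5, and the estimate of $\Gamma$ in Theorem 3, now apply unchanged. ■

### Discussion

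Fixing a label that occurs in some complementary basis amounts to passing to a principal submatrix of a principal transform. This preserves row sufficiency [5, Proposition 6 and Theorem 3], and it preserves positive semi-definiteness. The standard reduction from counting to sampling [8] therefore applies to rational data. It yields fully polynomial randomized approximation schemes, based on principal pivots alone, for two quantities:

- the number of full-dimensional complementary cones of a row or column sufficient matrix;
- the sum $\sum_\alpha(\det M_{\alpha\alpha})^p$ for a **PSD**-matrix and a fixed rational $p\in[0,2]$.

The existence of some scheme for the first quantity also follows from [13].

The handicap in Theorem 3 cannot be removed when $p>0$.

**Example 2.** Let $M=I+a\Pi$, where $\Pi$ is the matrix of Example 1 and $a\ge2$ is an integer. Its proper principal minors equal 1 and its determinant is $1+a^3$, so it is a **P**-matrix. Take $\lambda_i=a^{-p}$. Then $\pi(\emptyset)=1$ and $\pi(\{1,2,3\})\ge1$, while every other basis has weight at most $a^{-p}$. The indicator function of $\emptyset$ shows that the gap is at most $a^{-p}$.

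A rational sufficient matrix of encoding length $L$ has handicap $2^{O(L)}$ [6, Theorem 1.2]. Hence $\kappa^*(M)\le a^{O(1)}$. The relaxation time is therefore at least $(1+\kappa^*)^{cp}$ for an absolute constant $c>0$.

The results have two limits. The walk does not use the vector $q$ in (1), so they give no polynomial algorithm for the sufficient LCP. Also, the proof assigns weights to sets that are not complementary, and these weights come from the matrix. It does not cover delta-matroids in general.

## References

1. Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, "Fractionally log-concave and sector-stable polynomials: counting planar matchings and more", *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.

2. N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, "Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid", *Annals of Mathematics* 199 (2024) 259-299.

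3. A. Bouchet, "Representability of Δ-matroids", *Colloquia Mathematica Societatis János Bolyai* 52 (1988) 167-182.

4. P. Brändén and J. Huh, "Lorentzian polynomials", *Annals of Mathematics* 192 (2020) 821-891.

5. R.W. Cottle, "The principal pivoting method revisited", Technical Report SOL 89-3, Department of Operations Research, Stanford University, 1989.

6. M. E.-Nagy and L.A. Végh, "Handicap reduction for linear complementarity problems", arXiv:2605.10701, 2026.

7. M. Jerrum and A. Sinclair, "Approximating the permanent", *SIAM Journal on Computing* 18 (1989) 1149-1178.

8. M. Jerrum, L.G. Valiant and V.V. Vazirani, "Random generation of combinatorial structures from a uniform distribution", *Theoretical Computer Science* 43 (1986) 169-188.

9. M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

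10. D.A. Levin and Y. Peres, *Markov Chains and Mixing Times*, second edition, American Mathematical Society, 2017.

11. H. Ma, L.A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems", arXiv:2611.07815, 2026.

12. N. Ohsaka, "Some inapproximability results of MAP inference and exponentiated determinantal point processes", *Journal of Artificial Intelligence Research* 73 (2022).

13. OpenAI, "Approximate counting of common bases of two matroids", preprint, 2026.

14. I.J. Schoenberg, "Metric spaces and positive definite functions", *Transactions of the American Mathematical Society* 44 (1938) 522-536.

15. H. Väliaho, "$P_*$-matrices are just sufficient", *Linear Algebra and Its Applications* 239 (1996) 103-108.

16. H. Väliaho, "Determining the handicap of a sufficient matrix", *Linear Algebra and Its Applications* 253 (1997) 279-298.
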